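\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Elementary Approach to Signature Contextual Bandits:\\
Regret Bound without the Matrix Chernoff Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

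\begin{document}
\maketitle

\begin{abstract}
We revisit \texttt{DisSigUCB}, the algorithm of Guo, He and Li for bandits whose
rewards are nonlinear functionals of a path. Their main theorem bounds its regret by
$\tilde{\mathcal O}(D\sqrt{KT}+\vep_N T\sqrt D)$, for $K$ actions, horizon $T$, $D$
signature features and approximation error $\vep_N$. Its proof passes through a matrix
Chernoff inequality, and hence through Lieb's concavity theorem. We prove the same bound,
with the same dependence on every parameter and with explicit constants, from scalar
convexity and Ville's inequality. The main step shows that a trace function of the ratio
between the predictable and the observed Gram matrices has drift at most $1/2$. It applies
from the first observation on, so no burn-in phase is needed. We also derive their
asymptotic normality theorem without any concentration inequality.
\end{abstract}

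\section{Introduction}

\paragraph{Contextual bandit with signature features.}
In this problem a learner sees a recent stretch of a random path, picks one of $K$
actions, and collects a noisy reward that depends on the whole stretch. Guo, He and
Li~\cite{GHL} approximate each reward by a linear function of the path's signature and run
disjoint \texttt{LinUCB}~\cite{LCLS} on these features. Their algorithm,
\texttt{DisSigUCB}, makes no allowance for the approximation error in its exploration
bonus. The analysis must therefore show that regression does not amplify this error much.

\paragraph{Existing work.}
For exactly linear rewards, the standard analysis~\cite{APS} combines a Gaussian mixture
of supermartingales~\cite{PKL} with a determinant identity. Lattimore, Szepesv\'ari and
Weisz~\cite{LSW} bound the bias due to misspecification by the Cauchy--Schwarz inequality,
and show that unmodified \texttt{LinUCB} can fail for arbitrary contexts.

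The remedy in~\cite{GHL}, motivated by~\cite{CMB}, is to assume that conditional second
moments accumulate in every direction along the selections of each action. The difficulty
is to transfer this growth to the observed Gram matrix. For that step, \cite{GHL} invokes
Tropp's Chernoff inequality for adapted matrices~\cite{Tropp}, which rests on Lieb's
concavity theorem. The older route to such inequalities~\cite{AW,Oliveira} uses the
Golden--Thompson inequality. We know of no other proof of the regret theorem
of~\cite{GHL}. Table~\ref{tab:compare} compares that proof with ours.

\begin{table}[ht]
\centering\footnotesize
\caption{Ingredients of the two proofs of the regret bound.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Guo, He and Li~\cite{GHL}} & \textbf{This paper}\\
\midrule
Growth of the Gram matrix & matrix Chernoff, via Lieb's theorem & scalar Jensen inequality\\
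Uniformity in time & union bound over sample sizes & one supermartingale\\
Rarely selected actions & burn-in threshold, separate case & no special treatment\\
Approximation error & sums for selected and optimal actions & one constant per round\\
Noise and confidence widths & quoted from~\cite{APS} & same argument, proved in full\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our work.}
Let $M_n$ be a regularized Gram matrix and $W_n$ the sum of the conditional second moments
of its $n$ observations. A Chernoff argument exponentiates a \emph{difference} of these
matrices, which puts a random, noncommuting summand in the exponent. We exponentiate their
\emph{ratio} $M_n^{-1}W_n$. A new observation then acts as a contraction, and scalar
convexity moves a contraction out of the exponent. This leads to
\begin{itemize}
\item a short proof that, with high probability, $W_n$ is at most a logarithmic multiple
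of $M_n$ for all $n\le T$ at once (Lemma~\ref{lem:ratio});
\item a self-contained proof of the regret bound of~\cite{GHL} (Theorem~\ref{thm:regret}).
\end{itemize}
Separately, we shorten the proof of their asymptotic normality result by replacing its tail
bounds with the strong law of large numbers (Theorem~\ref{thm:clt}).

The closest technique we know is that of Goranci et al.~\cite{GKPZZ}, who also bound the
drift of a trace exponential under a changing normalization by a constant. Their
contraction is predictable, and they treat the random step with Lieb's theorem. Here the
contraction is itself the random step. Our two trace estimates are instances of Jensen's
trace inequality for contractions (see~\cite{HP}) and of Klein's inequality, and we prove
each in one display. Following a spectral potential through rank-one updates is familiar
from~\cite{BSS}, and making it vanish at zero to remove the dimension is a device used
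in~\cite{Minsker}.

\paragraph{Organization of the paper.}
Sections~\ref{sec:problem} and~\ref{sec:alg} recall the model and the algorithm.
Section~\ref{sec:regret} proves the regret bound from two lemmas, which are established in
Appendix~\ref{app:regret}. Section~\ref{sec:inference} and Appendix~\ref{app:clt} concern
inference and play no part in the regret proof.

\paragraph{Notations.}
We write $[K]=\{1,\dots,K\}$, $|v|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and
$\preceq$ for the semidefinite order. A scalar function acts on a diagonalizable matrix
through its eigenvalues. \emph{Ville's inequality} says that a nonnegative supermartingale
$(Z_n)$ satisfies $\sP(\sup_n Z_n\ge u)\le \E Z_0/u$ for all $u>0$.

\section{Problem Formulation}\label{sec:problem}

Fix integers $1\le L\le T$ and an $\sR^d$-valued process $X$ with continuous paths of
finite $p$-variation. In round $t=L,\dots,T$ the learner sees the window $X_{[t-L,t]}$,
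picks $A_t\in[K]$, and earns
\[
r_t=f_{A_t}(X_{[t-L,t]})+\eta_t ,
\]
where $f_1,\dots,f_K$ are unknown continuous functionals. Let $\cF_t$ contain the path up
to time $t$ and all earlier actions and rewards, and let $\tilde\cF_t$ also contain $A_t$
and $r_t$. Given $\cF_t$ and $A_t$, the noise has mean zero and variance $\sigma_{A_t}^2$,
and
\begin{equation}\label{eq:subg}
\E[e^{\alpha\eta_t}\mid\cF_t,A_t]\le e^{\alpha^2/2}\qquad(\alpha\in\sR).
\end{equation}
The regret is
\[
R(T)=\sum_{t=L}^T\Big(\max_{a\in[K]}f_a(X_{[t-L,t]})-f_{A_t}(X_{[t-L,t]})\Big).
\]

\section{Signature Representation and the \texttt{DisSigUCB} Algorithm}\label{sec:alg}

\paragraph{Features and truncation error.}
Fix a depth $N\ge1$. For a path $Y$ on $[0,L]$ whose signature is defined, put $Y^0_u=u$.
The feature vector $\bar x(Y)$ lists the endpoint $Y_L$, the constant $1$, and the integrals
\[
\int_{0<u_1<\dots<u_k<L}\mathrm dY^{i_1}_{u_1}\cdots\mathrm dY^{i_k}_{u_k},
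\qquad 1\le k\le N,\quad i_1,\dots,i_k\in\{0,\dots,d\},\quad i_k\ne0 .
\]
Its dimension is $D=d+(d+1)^N\ge3$, denoted $d_{\mathrm{Sig}}$ in~\cite{GHL}. Write
$\bar x_t=\bar x(X_{[t-L,t]})$. Given a compact set $\cK$ of such paths and vectors
$\beta_a^*\in\sR^D$, set
\[
S=\max_a|\beta_a^*|,\qquad
\vep_N=\max_a\sup_{Y\in\cK}\big|f_a(Y)-\langle\beta_a^*,\bar x(Y)\rangle\big|.
\]
In~\cite{GHL}, $\beta_a^*$ is a best uniform approximation within a Euclidean ball. Our
proof allows any choice.

\paragraph{Estimation and action selection.}
Let $\cT_{a,t}=\{L\le s<t:A_s=a\}$ and $\tau_{a,t}=|\cT_{a,t}|$. Given $\lambda,\gamma>0$,
the algorithm forms
\[
M_{a,t}=\lambda I+\sum_{s\in\cT_{a,t}}\bar x_s\bar x_s^\top,\qquad
\hat\beta_{a,t}=M_{a,t}^{-1}\sum_{s\in\cT_{a,t}}r_s\bar x_s,\qquad
w_{a,t}=\|\bar x_t\|_{M_{a,t}^{-1}},
\]
and plays an action that maximizes the index
$U_{a,t}=\langle\hat\beta_{a,t},\bar x_t\rangle+\gamma w_{a,t}$.
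For the analysis we also put $\xi_{a,t}=\sum_{s\in\cT_{a,t}}\eta_s\bar x_s$.

\section{Regret Analysis of \texttt{DisSigUCB}}\label{sec:regret}

Fix $\delta\in(0,1)$ and $b,\rho>0$, and let $B=b\sqrt D$. Let $s_{a,j}$ be the round of
the $j$-th selection of $a$, or $\infty$ if there is none. Put
$\cG_{a,j}=\tilde\cF_{s_{a,j}}$, with $s_{a,0}=L-1$. Let $y_{a,j}=\bar x_{s_{a,j}}$ if this
selection occurs and its feature has norm at most $B$, and let $y_{a,j}=0$ otherwise.

\begin{assumption}\label{ass:main}
On an event $\cE$ of probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] all windows lie in $\cK$, and all coordinates of all $\bar x_t$ lie in $[-b,b]$;
\item[(ii)] whenever action $a$ is selected at least $n$ times,
\[
W_{a,n}:=\sum_{j=1}^n\E[y_{a,j}y_{a,j}^\top\mid\cG_{a,j-1}]\succeq\rho nI .
\]
\end{enumerate}
\end{assumption}

\begin{remark}[Comparison with the hypotheses of~\cite{GHL}]
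The constant $b$ is a parameter of the theorem in~\cite{GHL}, where it comes from the
compactness of $\cK$. We allow every $b$ for which (i) holds.

Condition (ii) is written there without the cutoff at $B$. However, the Chernoff inequality
applied there requires $|\bar x_t|\le B$ almost surely, and in that case the two conditions
are identical. If the bound may fail, uncut second moments alone do not make the Gram matrix
grow. For example, $T$ independent scalars equal to $\sqrt{T/\delta}$ with probability
$\delta/T$, and to $0$ otherwise, have unit second moments, yet all vanish with probability
at least $1-\delta$.

For unbounded features the uncut condition is covered too, with $\rho/2$ in place of
$\rho$, once $b$ is so large that $V=\max_t|\bar x_t|^2\one\{|\bar x_t|>B\}$ has mean at
most $\rho\delta/4$. Indeed, by Ville's inequality, $\E[V\mid\tilde\cF_t]\le\rho/2$ for all
$t$ outside an event of probability at most $\delta/2$. The cutoff then removes at most
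$(\rho/2)I$ from each summand in (ii), and the proof below has this $\delta/2$ to spare.
\end{remark}

\subsection{Regret bound}

Put $\Lambda=D\log(1+T/D)$ and $\ell=2\log(1+KT/\delta)$. In this notation the tuning
prescribed in~\cite{GHL} is
\begin{equation}\label{eq:tuning}
\lambda=B^2,\qquad \gamma=\sqrt{\Lambda+D\log(K/\delta)}+SB .
\end{equation}

\begin{theorem}[Regret of \texttt{DisSigUCB}; Guo, He and Li~\cite{GHL}]\label{thm:regret}
Under Assumption~\ref{ass:main} and \eqref{eq:tuning}, with probability at least $1-3\delta$,
\begin{equation}\label{eq:main}
R(T)\le2\gamma\sqrt{2KT\Lambda}+2T\vep_N\big(1+B\sqrt{\ell/\rho}\,\big).
\end{equation}
In particular,
\begin{equation}\label{eq:GHL}
\begin{aligned}
R(T)\le{}&3D\left(\sqrt{\log\frac{K(1+T/D)}{\delta}}+bS\right)
\sqrt{KT\log\Big(1+\frac TD\Big)}\\
&+\frac{6b}{\sqrt\rho}\sqrt{D\log\frac{DKT}{\delta}}\;T\vep_N .
\end{aligned}
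\end{equation}
\end{theorem}

Inequality \eqref{eq:GHL} is the bound of~\cite{GHL} with its implied constants made
explicit. The proof uses two lemmas. The first replaces the matrix Chernoff argument and is
proved in Appendix~\ref{app:ratio}.

\begin{lemma}[Predictable versus observed Gram matrix]\label{lem:ratio}
Let $y_1,\dots,y_T$ be random vectors adapted to a filtration $(\cG_j)_{j\ge0}$, with
$|y_j|^2\le\lambda$. Put
\[
M_n=\lambda I+\sum_{j=1}^ny_jy_j^\top,\qquad
W_n=\sum_{j=1}^n\E[y_jy_j^\top\mid\cG_{j-1}].
\]
For every $u>0$, with probability at least $1-T/(2u)$,
\[
W_n\preceq2\log(1+u)\,M_n\qquad\text{for all }0\le n\le T .
\]
\end{lemma}

\begin{remark}[Why this estimate suffices]
For large $n$, a Chernoff bound would give a constant in place of the logarithm. The regret
analysis, however, uses only the worst ratio $n/\lambda_{\min}(M_n)$ over all $n$. For
that quantity the burn-in phase of~\cite{GHL} already costs a logarithm.
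\end{remark}

The second lemma is the usual pair of estimates for ridge regression~\cite{APS}. It is
proved in Appendix~\ref{app:ridge}.

\begin{lemma}[Noise and confidence widths]\label{lem:ridge}
Assume \eqref{eq:tuning}. On $\cE$, except for an event of probability at most $\delta$,
all $a\in[K]$ and $L\le t\le T+1$ satisfy
\[
\|\xi_{a,t}-\lambda\beta_a^*\|_{M_{a,t}^{-1}}\le\gamma,
\qquad \sum_{s\in\cT_{a,t}}w_{a,s}^2\le2\Lambda .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Apply Lemma~\ref{lem:ratio} to each sequence $(y_{a,j})_{j\le T}$ with $u=KT/\delta$. With
probability at least $1-5\delta/2$, the event $\cE$ occurs and the conclusions of both
lemmas hold for every action. We argue on this event. No feature is cut off, so for all $a$
and $t$,
\[
\rho\,\tau_{a,t}I\preceq W_{a,\tau_{a,t}}\preceq\ell M_{a,t},
\qquad\text{whence}\qquad \sqrt{\tau_{a,t}}\,w_{a,t}\le B\sqrt{\ell/\rho}.
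\]

Fix $a$ and $t$. The residuals $e_s=f_a(X_{[s-L,s]})-\langle\beta_a^*,\bar x_s\rangle$
satisfy $|e_s|\le\vep_N$, and
\[
M_{a,t}(\hat\beta_{a,t}-\beta_a^*)
=(\xi_{a,t}-\lambda\beta_a^*)+\sum_{s\in\cT_{a,t}}e_s\bar x_s .
\]
Take the inner product with $v=M_{a,t}^{-1}\bar x_t$. Since
$\sum_{s\in\cT_{a,t}}\langle v,\bar x_s\rangle^2\le\|v\|_{M_{a,t}}^2=w_{a,t}^2$,
Cauchy--Schwarz bounds the two terms on the right in absolute value by $\gamma w_{a,t}$ and
$\vep_N\sqrt{\tau_{a,t}}\,w_{a,t}$. Adding $|e_t|\le\vep_N$ gives
\[
\big|\langle\hat\beta_{a,t},\bar x_t\rangle-f_a(X_{[t-L,t]})\big|\le\gamma w_{a,t}+\kappa,
\qquad \kappa:=\vep_N\big(1+B\sqrt{\ell/\rho}\,\big).
\]
As $A_t$ maximizes the index,
\[
\max_af_a(X_{[t-L,t]})\le U_{A_t,t}+\kappa
\le f_{A_t}(X_{[t-L,t]})+2\gamma w_{A_t,t}+2\kappa .
\]
Sum over $t$. Lemma~\ref{lem:ridge} gives $\sum_tw_{A_t,t}^2\le2K\Lambda$, so
$\sum_tw_{A_t,t}\le\sqrt{2KT\Lambda}$. This proves \eqref{eq:main}.

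Finally, $\rho I\preceq W_{A_L,1}\preceq B^2I$ and $1\le\ell\le2\log(DKT/\delta)$. Hence
$\kappa\le2\vep_NB\sqrt{2\log(DKT/\delta)/\rho}$. Substituting the values of $B$, $\Lambda$
and $\gamma$ yields \eqref{eq:GHL}, because $2\sqrt2<3$ and $4\sqrt2<6$.
\end{proof}

\section{Statistical Inference under Persistent Exploration}\label{sec:inference}

Now let the rounds continue forever, with any fixed $\lambda,\gamma>0$, and let
$\zeta_t\in[0,1]$ be deterministic. Write $\hat a_t$ for the maximizer of $U_{a,t}$. Given
$\cF_t$, the algorithm $\zeta$-\texttt{DisSigUCB} of~\cite{GHL} plays $a$ with probability
\[
\pi_{a,t}=\zeta_t/K+(1-\zeta_t)\one\{\hat a_t=a\}.
\]
Define $\pi^*_{a,t}$ in the same way from the maximizer $a_t^*$ of
$\langle\beta_a^*,\bar x_t\rangle$, and let
$\Delta_t=\min_{a\ne a_t^*}\langle\beta^*_{a_t^*}-\beta_a^*,\bar x_t\rangle$.
The margin and design conditions of~\cite{GHL} are as follows.

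\begin{assumption}\label{ass:inference}
There are deterministic matrices $Q_a$, $a\in[K]$, such that
\[
\lim_{c\downarrow0}\limsup_{t\to\infty}\frac1t\sum_{s=L}^{t}\sP(\Delta_s\le c)=0,
\qquad
\frac1t\sum_{s=L}^{t-1}\E[\pi_{a,s}^*\bar x_s\bar x_s^\top\mid\tilde\cF_{s-1}]
\xrightarrow{\sP}Q_a .
\]
\end{assumption}

\begin{theorem}[Asymptotic normality; Guo, He and Li~\cite{GHL}]\label{thm:clt}
Let $\vep_N=0$ and $\zeta_t\to\zeta_\infty>0$. Suppose that Assumption~\ref{ass:inference}
holds, and that (i) and (ii) of Assumption~\ref{ass:main} hold almost surely over all
rounds. Then, for each $a$, the matrix $Q_a$ is positive definite and
\[
\sqrt t\,(\hat\beta_{a,t}-\beta_a^*)\xrightarrow{d}\cN(0,\sigma_a^2Q_a^{-1}).
\]
\end{theorem}

The proof in~\cite{GHL} likewise uses boundedness almost surely. Ours is in
Appendix~\ref{app:clt}. It keeps the final central limit step of~\cite{CLS,GHL} and obtains
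the eigenvalue growth and the consistency of the estimators from the strong law.

\section{Conclusion}

The regret of \texttt{DisSigUCB} depends on non-degeneracy only through the comparison
$W_n\preceq\ell M_n$, and scalar convexity is enough to prove that comparison. Since
Lemma~\ref{lem:ratio} does not involve the dimension, it may also be useful for the
signature-kernel variant proposed in~\cite{GHL}.

\appendix

\section{Detailed Proofs for the Regret Analysis}\label{app:regret}

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

Let $\phi(h)=e^{h/2}-1$. On $[0,\infty)$ this function is nonnegative and convex, with
$\phi(0)=0$ and $\phi'-\phi/2=1/2$. For every matrix $G\succeq0$ and every vector with
$|v|\le1$,
\begin{equation}\label{eq:jensen}
\phi(v^\top Gv)\le v^\top\phi(G)v .
\end{equation}
This is the scalar Jensen inequality: weight each eigenvalue of $G$ by the squared
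coordinate of $v$ along its eigenvector, and put the remaining weight $1-|v|^2$ at $0$.

We claim that $\Phi_n=\tr\phi(M_n^{-1}W_n)$ has drift at most $1/2$. Fix $n\ge1$ and put
\[
P=M_{n-1}^{-1/2},\qquad z=Py_n,\qquad H=PW_nP,\qquad
\Sigma=\E[zz^\top\mid\cG_{n-1}],\qquad C=(I+zz^\top)^{-1/2}.
\]
The matrix $H$ is $\cG_{n-1}$-measurable. Since $PW_{n-1}P=H-\Sigma$ and $PM_nP=C^{-2}$, the
matrices $M_{n-1}^{-1}W_{n-1}$ and $M_n^{-1}W_n$ are similar to $H-\Sigma\succeq0$ and
$CHC\succeq0$, respectively. Moreover $|z|\le1$, so
\[
C^2=I-\frac{zz^\top}{1+|z|^2}\preceq I-\tfrac12zz^\top .
\]

Let $(v_i)$ be an orthonormal eigenbasis of $CHC$. Applying \eqref{eq:jensen} to $H$ and the
vectors $Cv_i$, and then using $\phi(H)\succeq0$, we get
\begin{equation}\label{eq:down}
\Phi_n=\sum_i\phi(v_i^\top CHCv_i)\le\tr\big(\phi(H)C^2\big)
\le\tr\phi(H)-\tfrac12z^\top\phi(H)z .
\end{equation}
Let $(q_i)$ be an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. Applying
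\eqref{eq:jensen} to $H-\Sigma$ and the vectors $q_i$, and then bounding $\phi$ below by its
tangent at $h_i$, we get
\begin{equation}\label{eq:up}
\Phi_{n-1}\ge\sum_i\phi(h_i-q_i^\top\Sigma q_i)\ge\tr\phi(H)-\tr\big(\phi'(H)\Sigma\big).
\end{equation}
Take the conditional expectation of \eqref{eq:down} and subtract \eqref{eq:up}:
\[
\E[\Phi_n\mid\cG_{n-1}]-\Phi_{n-1}
\le\tr\Big(\big(\phi'(H)-\tfrac12\phi(H)\big)\Sigma\Big)=\tfrac12\tr\Sigma\le\tfrac12 .
\]

Thus $\Phi_n+(T-n)/2$, $0\le n\le T$, is a nonnegative supermartingale that starts at $T/2$.
By Ville's inequality, with probability at least $1-T/(2u)$ we have $\Phi_n\le u$ for all
$n\le T$. Every eigenvalue $h$ of $M_n^{-1}W_n$ then satisfies $\phi(h)\le u$, that is,
$h\le2\log(1+u)$. \qed

\subsection{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

We follow~\cite{APS}. Selecting $a$ in round $s$ multiplies $\det M_{a,s}$ by $1+w_{a,s}^2$.
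On $\cE$ we have $w_{a,s}\le1$ and $\tr(M_{a,t}/\lambda)\le D+T$. Since $x/2\le\log(1+x)$ on
$[0,1]$, the arithmetic--geometric mean inequality for the eigenvalues gives
\begin{equation}\label{eq:det}
\tfrac12\sum_{s\in\cT_{a,t}}w_{a,s}^2\le\log\det(M_{a,t}/\lambda)\le\Lambda .
\end{equation}
This proves the second assertion.

By \eqref{eq:subg}, for each $\theta\in\sR^D$ the process
$\exp\big(\theta^\top\xi_{a,t}-\frac12\theta^\top(M_{a,t}-\lambda I)\theta\big)$ is a
nonnegative supermartingale for $(\tilde\cF_{t-1})_{t\ge L}$ that starts at $1$. So is its
average over $\theta\sim\cN(0,\lambda^{-1}I)$, which, on completing the square, equals
\[
\det(M_{a,t}/\lambda)^{-1/2}\exp\Big(\tfrac12\|\xi_{a,t}\|_{M_{a,t}^{-1}}^2\Big).
\]
By Ville's inequality, all $K$ of these averages stay below $K/\delta$, except with
probability at most $\delta$. On $\cE$, \eqref{eq:det} and $D\ge2$ then give
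\[
\|\xi_{a,t}\|^2_{M_{a,t}^{-1}}\le\Lambda+2\log(K/\delta)\le(\gamma-SB)^2 .
\]
Finally $\|\lambda\beta_a^*\|_{M_{a,t}^{-1}}\le\sqrt\lambda\,S=SB$, and the triangle
inequality gives the first assertion. \qed

\section{Detailed Proof of Asymptotic Normality}\label{app:clt}

We use two classical facts about vector martingale differences $(g_s)$ with uniformly
bounded fourth moments \cite[Theorem~2.18 and Corollary~3.1]{HH}. The strong law says that
$t^{-1}\sum_{s<t}g_s\to0$ almost surely. The central limit theorem, with the
Cram\'er--Wold device, says that $t^{-1/2}\sum_{s<t}g_s$ converges in law to
$\cN(0,\Gamma)$ whenever the averaged conditional covariances converge in probability to a
constant matrix $\Gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Apply the strong law to $\one\{A_s=a\}-\pi_{a,s}$, to
$y_{a,j}y_{a,j}^\top-\E[y_{a,j}y_{a,j}^\top\mid\cG_{a,j-1}]$, and to
$\one\{A_s=a\}\eta_s\bar x_s$. Together with Assumption~\ref{ass:main}(ii), it shows that
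almost surely
\begin{equation}\label{eq:slln}
\liminf_t\frac{\tau_{a,t}}t\ge\frac{\zeta_\infty}K,\qquad
\liminf_t\frac{\lambda_{\min}(M_{a,t})}{\tau_{a,t}}\ge\rho,\qquad
\frac{\xi_{a,t}}t\to0 .
\end{equation}
Hence $\hat\beta_{a,t}-\beta_a^*=M_{a,t}^{-1}(\xi_{a,t}-\lambda\beta_a^*)\to0$ and
$w_{a,t}\to0$. It follows that
$E_t:=\max_a|U_{a,t}-\langle\beta_a^*,\bar x_t\rangle|\to0$ almost surely.

If $\hat a_t\ne a_t^*$, then $\Delta_t\le2E_t$. Therefore, for every $c>0$,
\[
\E|\pi_{a,t}-\pi_{a,t}^*|\le\sP(\Delta_t\le c)+\sP(2E_t>c).
\]
By the margin condition, the time averages of the left side tend to zero. As the features
are bounded, the design condition yields
\[
\Gamma_t:=\frac1t\sum_{s=L}^{t-1}\E[\one\{A_s=a\}\bar x_s\bar x_s^\top\mid\tilde\cF_{s-1}]
=\frac1t\sum_{s=L}^{t-1}\E[\pi_{a,s}\bar x_s\bar x_s^\top\mid\tilde\cF_{s-1}]
\xrightarrow{\sP}Q_a .
\]
The strong law gives $M_{a,t}/t-\Gamma_t\to0$. So $M_{a,t}/t\to Q_a$ in probability, and
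$Q_a\succeq(\rho\zeta_\infty/K)I$ by \eqref{eq:slln}.

The increments of $\xi_{a,t}$ have bounded fourth moments by \eqref{eq:subg}, and their
averaged conditional covariance is $\sigma_a^2\Gamma_t$. Thus $\xi_{a,t}/\sqrt t$ converges
in law to $\cN(0,\sigma_a^2Q_a)$. The theorem follows from Slutsky's lemma applied to
\[
\sqrt t\,(\hat\beta_{a,t}-\beta_a^*)
=(M_{a,t}/t)^{-1}\,\frac{\xi_{a,t}-\lambda\beta_a^*}{\sqrt t}.\qedhere
\]
\end{proof}

\end{document}
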